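\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Phase Transition in Spatial multi-LRU Caching with Directional Coverage Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of spatial multi-LRU caching assume that stationary traffic drives the network to one steady state, determined by geometry, popularity and cache size. This article proves that the assumption can fail. We study multi-LRU-One, with updates and insertions at the closest station, on the infinite square lattice under the Independent Reference Model (IRM). No approximation is used. Let $K$ be the cache size and $a_1$ the largest popularity. For every bounded coverage cell that contains the Voronoi cell, the steady state is unique when $Ka_1$ is small. For a class of directional cells, uniqueness is lost when $Ka_1$ is large and enough demand lies in the tail of the catalogue. The class contains a star-shaped cell with three lobes, and cells that differ from a large disc by an arbitrarily small area. In this phase the replicas of each popular object can be started on any translate of a periodic pattern, and they stay there for ever, up to a small density of defects. For these cells and a Zipf catalogue of $F$ objects with exponent $0<\gamma<1$, the transition occurs at cache sizes of order $F^{1-\gamma}$. For some of the cells and a two-level popularity law, the long-run hit probability depends on the initial cache contents, by a margin that does not vanish as $K$ grows. Exact discs with large caches remain an open case.
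\end{abstract}

\begin{IEEEkeywords}
Wireless, Cache, multi-LRU, Hit Probability, IRM, Phase Transition, Ergodicity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} the cells of a wireless network overlap, a user can look for an object in several caches. Giovanidis and Avranas \cite{GA} introduced the \textit{spatial multi-LRU} policies to exploit this without a controller. In multi-LRU-One, the variation that performs best in their IRM experiments, an object is inserted in one cache, and only if no covering cache has it. Each replica therefore inhibits the creation of other replicas nearby.

As noted in \cite{GA}, this makes a cache depend on its neighbours, and through them on caches further away. The analysis there assumes that the dependence is weak. Caches are treated as independent and statistically identical, and the hit probability becomes a function of the coverage probabilities, the popularities and the cache size.

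A more basic question comes before the accuracy of any such formula. Does a large multi-LRU network forget its initial state? A single LRU cache does so once $K$ distinct objects have been requested. In a network, an evicted replica leaves a coverage hole, and the surrounding replicas decide where it can be put back. The network might then remember an arrangement even though every replica in it is evicted infinitely often. We show that both behaviours occur.

\subsection{Related research}

\textit{Single Cache:} The characteristic time approximation is due to Fagin \cite{Fagin} and Che et al.\ \cite{Che}, and is justified further by Fricker et al.\ \cite{FRR}. Uniqueness of the steady state is immediate in that setting.

\textit{Multiple Caches:} The closest work is \cite{GA}, with its Cache Independence Approximation (CIA) for multi-LRU-One. Leonardi and Neglia \cite{LN} describe the replicas of each object by an approximating Markov chain, and Neglia et al.\ \cite{NLRS} use this model to design policies. Chattopadhyay et al.\ \cite{CBK} analyse a Gibbs sampler for content placement. The last three works concern a fixed finite network. We know of no earlier proof of either uniqueness or a phase transition for the exact multi-LRU dynamics on an infinite network.

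\textit{Phase Transitions in Networks:} Loss networks \cite{Kelly} and CSMA networks \cite{DDT} can have several steady states in infinite volume. Those models are reversible, so the question reduces to one about Gibbs measures. For multi-LRU we have such a reduction only in a special case, given in the Appendix.

\textit{Irreversible Dynamics:} Toom \cite{Toom} proved that monotone cellular automata which erode finite islands of errors are stable under small noise. See \cite{Gray} for continuous time and \cite{SST} for a modern account. Bennett and Grinstein \cite{BG} observed that this allows inequivalent phases to coexist. We borrow Toom's idea of tracing an error backwards along three linear forms with zero sum. We also use the hierarchical treatment of sparse faults of G\'acs \cite{Gacs} and of Bramson and Gray \cite{BrG}. We prove the version we need, because here the lifetime of a replica is controlled only up to exponentially large factors.

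\subsection{Contributions}

All results concern multi-LRU-One acting at the closest station, on the square lattice. The cells are translates of one bounded set that contains the Voronoi cell.

- \textit{Main contribution:} For the \textit{lobed} cells of Sec.~\ref{sec:model}, and under a condition on the popularity tail, every object $j$ with $Ka_j$ above a constant can be kept for ever close to a periodic replica pattern. The translate of the pattern can be chosen separately for each object (Theorem~\ref{thm:crystal}).

- For every cell shape, discs included, the network forgets its initial state exponentially fast when $Ka_1$ is below a constant (Theorem~\ref{thm:unique}). For lobed cells and Zipf traffic with $0<\gamma<1$, the two theorems locate the loss of uniqueness up to constant factors (Corollary~\ref{cor:zipf}).

- For certain cells arbitrarily close in area to a disc, and a two-level popularity law, two initial states lead to different long-run hit probabilities (Theorem~\ref{thm:hit}). However, no initial state makes the policy worse than single-LRU (Proposition~\ref{prop:single}).

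\textit{Conclusions and limits:} In the model of \cite{GA}, which allows general cell shapes, the long-run hit probability is not always a function of the network and the traffic. Our non-uniqueness theorem needs cells without central symmetry, so it does not cover exact discs. The Appendix treats a symmetric cell, but only for a special traffic model. We do not prove that the transition is sharp. The constants are not optimised, and the proved gap in hit probability is small.

\section{Cache Management}

A cache is an ordered list of $K$ distinct objects. To \textit{access} an object is to put it first in the list. If it was present, it is moved there (Update). Otherwise it is added and the last object is evicted (Insertion).

$\bullet$ \textbf{single-LRU:} Only the closest station is consulted, and it accesses every requested object.

$\bullet$ \textbf{multi-LRU-One:} A request is a hit if some covering station holds the object. Only the closest station acts. (a.~Update) If it holds the object, it accesses it. (b.~Insertion) If no covering station holds the object, it also accesses it. In the remaining case no list changes.

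This is the version analysed in \cite[Sec.~IV]{GA}, and called LRU-One in \cite{LN}.

\section{Network Model}
\label{sec:model}

\textit{Multi-coverage:} The stations are the points of $\Z^2$. Station $x$ has Voronoi cell $x+\V$, where $\V=[-\frac12,\frac12)^2$, and coverage cell $x+\C$, where $\C\supseteq\V$ is a bounded Borel set. Let $m$ be the number of $b\in\Z^2$ such that $b+\V$ meets $\C$. The decisions of a station then depend on $m$ caches, its own included. We call them its \textit{neighbourhood}.

\textit{Traffic:} Requests form a homogeneous space-time Poisson process. Time is scaled so that each Voronoi cell receives requests at rate 1. Each request is independently for object $j\in\{1,\dots,F\}$ with probability $a_j$, where $a_1\ge\dots\ge a_F>0$ and $F\geq K$. A request \textit{at $x$} means a request from $x+\V$. The \textit{tail mass} is
\begin{equation}
f=\sum_{j>mK+1}a_j .
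\end{equation}

\textit{Storage:} The list of station $x$ at time $t\ge0$ is $\Xi_x(t)$. The rates are bounded and the interaction has finite range. Hence $\Xi(t)$ is a Feller process on a compact space, and every limit point of its time-averaged laws is stationary \cite[Ch.~I]{Liggett}. We call a stationary law a \textit{regime}.

\textit{Lobed cells:} A \textit{spot} is a Borel set $S\subseteq\V$ of area $\beta>0$. Given a spot, put
\begin{align*}
B&=\{b\in\Z^2\setminus\{0\}:\ b+\V\subseteq\C\},\\
A&=\{b\in\Z^2\setminus\{0\}:\ (b+S)\cap\C\neq\emptyset\}.
\end{align*}
Then $B\subseteq A$. Station $x$ cannot insert an object that is held in $x-B$. Conversely, if no station of $x-A$ holds an object, a request for it from $x+S$ leaves it in the cache of $x$.

\begin{definition}
Let $r\ge2$ be an integer and $\Lambda$ a proper sublattice of $\Z^2$ of finite index. The cell $\C$ is \emph{$r$-lobed for $\Lambda$} if there are a spot and linear forms $n_1,n_2,n_3$ with $n_1+n_2+n_3=0$ such that:

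(L1) $A\cap\Lambda=\emptyset$;

(L2) for each $i$ and each $b'\in A$, at least $r$ points $b\in B$ satisfy $b+b'\in\Lambda$ and $n_i(b+b')>0$;

(L3) each coset of $\Lambda$ other than $\Lambda$ contains at least $r$ points of $B$.
\end{definition}

Roughly, (L2) says that in three directions the cell reaches further forwards than backwards. Write $\Lambda_q=q\Z\times\Z$.

\textit{Example 1 (three lobes).} Let $\C$ be the union of all segments from the origin to the closed unit squares centred at
\[
(0,0),\quad (3,0),\quad (5,0),\quad (-1,\pm3),\quad (-1,\pm4).
\]
This cell is star-shaped. Let $S$ be a small disc around $(0.1,0.48)$. At abscissas $2.1$ and $4.1$ the right lobe has half-widths $0.42$ and $4.1/9$, both below $0.48$. The other two lobes lie in $[-1.5,0]\times[-4.5,4.5]$. So
\[
A\subseteq\big(\{1,3,5\}\times\{0\}\big)\cup\big(\{-1\}\times\{-4,\dots,4\}\big).
\]
Take the forms with coefficients $(4,0)$, $(-2,3)$ and $(-2,-3)$. Each is at least $-10$ on $A$, and at least $11$ at the two square centres of one lobe. All points of $A$ have odd abscissa. Hence $\C$ is $2$-lobed for $\Lambda_2$.

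\textit{Example 2 (a disc with small holes).} For $r\ge2$ let $B_r$ be the union of
\begin{align*}
B^{(1)}&=\{11,13\}\times\{0,\dots,r-1\},\\
B^{(2)}&=\{-7,-5\}\times\{9r,\dots,10r-1\},\\
B^{(3)}&=\{-7,-5\}\times\{-10r+1,\dots,-9r\}.
\end{align*}
Take a disc centred at the origin, of radius at least $11r$, and any spot $S$. Obtain $\C$ by removing $b+S$ from the disc for every $b\notin B_r\cup\{0\}$. The removed area tends to zero with $\beta$, and $A=B=B_r$.

Take the forms $(2r,0)$, $(-r,1)$ and $(-r,-1)$. The form $n_i$ is at least $22r$, $14r$, $14r$ on $B^{(i)}$ for $i=1,2,3$. On all of $B_r$ it is at least $-14r$, $-13r$, $-14r+1$, respectively. All abscissas are coprime to $6$, and each $B^{(i)}$ has $r$ points in each non-zero class of abscissas modulo $3$. Hence $\C$ is $r$-lobed both for $\Lambda_2$ and for $\Lambda_3$.

A cell with $\C=-\C$ is never lobed. Indeed, if $b$ maximises $n_1$ over $B$, then $b'=-b$ lies in $A$ and violates (L2).

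\begin{table}[t]
\caption{Symbols}
\centering
\begin{tabular}{|c|l|}
\hline
$\V$, $\C$ & Voronoi cell and coverage cell of the origin\\
$m$ & number of caches in a neighbourhood\\
$K$, $F$ & cache size and catalogue size\\
$a_j$, $f$ & popularity of object $j$ and tail mass\\
$\Xi_x(t)$ & list of station $x$ at time $t$\\
$S$, $\beta$ & spot and its area\\
$B$ & offsets whose Voronoi cell is fully covered\\
$A$ & offsets whose spot is at least partly covered\\
$\Lambda$, $\Pat_j$ & sublattice, and the coset assigned to object $j$\\
\hline
\end{tabular}
\end{table}

\section{Multi-LRU with Small Caches}

\begin{theorem}
\label{thm:unique}
Let $\C\supseteq\V$ be any bounded cell, and suppose that $Ka_1\le 1/(128m)$. Two copies $\Xi,\Xi'$ of the network, started from any states and fed the same requests, satisfy
\[
\PP\big(\Xi_x(t)\ne\Xi'_x(t)\big)\le 8K e^{-t/(8K)}
\]
for all $x$ and $t$. There is therefore exactly one regime, and the network converges to it from every initial state.
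\end{theorem}

\begin{IEEEproof}
Define the distance between two lists as $K$ minus the length of their longest common subsequence. Let $d_x(t)$ be the distance between $\Xi_x(t)$ and $\Xi'_x(t)$. At most $2d_x(t)$ objects belong to exactly one of them.

An access applied to one list raises the distance by at most 1. The same access, of an object $j$, applied to both lists does not raise it. To see this, take a longest common subsequence. If it contains $j$, move $j$ to its front. If not, only its last entry can be evicted from either list, and $j$ can be added at its front.

Call a request at $x$ a \textit{conflict} if exactly one copy accesses it. This requires the object to be present in exactly one copy of some cache of the neighbourhood. Put $\phi(t)=\sup_x\EE d_x(t)$. The mean rate of conflicts at $x$ is then at most $2ma_1\phi(t)$.

Let $\sigma_x(s)$ be the first time by which each copy has made $K$ insertions at $x$ after time $s$. In every state, insertions at $x$ occur at rate at least $1-mKa_1\ge\frac12$. Comparison with a sum of $K$ exponential variables and Markov's inequality give, conditionally on the past at time $s$,
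\[
\PP(\sigma_x(s)>s+u)\le \frac{2e^{-u/(4K)}}{(1-\frac1{2K})^{K}}\le4e^{-u/(4K)} .
\]

If $\sigma_x(s)\le t$, each copy has accessed at least $K$ distinct objects at $x$ during $(s,t]$. Its list at time $t$ is then determined by those accesses. Replaying both access sequences from a common list shows that $d_x(t)$ is at most the number of conflicts in $(s,t]$. Apply this to the latest $s$, among $0$ and the conflict times, with $\sigma_x(s)\le t$. It follows that $d_x(t)$ is at most $K\one\{\sigma_x(0)>t\}$ plus the number of conflicts at times $s\le t$ with $\sigma_x(s)>t$. Therefore
\[
\phi(t)\le4Ke^{-t/(4K)}+8ma_1\int_0^t e^{-(t-s)/(4K)}\phi(s)\,ds .
\]
The finite number $\psi=\sup_{s\le t}e^{s/(8K)}\phi(s)$ thus satisfies $\psi\le4K+64mKa_1\psi$. Hence $\psi\le8K$, which proves the bound. Starting $\Xi'$ from a regime gives the last statement.
\end{IEEEproof}

\section{Multi-LRU with Large Caches}

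\begin{theorem}
\label{thm:crystal}
Let $\C$ be $r$-lobed for $\Lambda$. There are constants $c$ and $\theta_0\ge4$, depending only on $\C,\Lambda,r$, such that $ce^{-\theta_0/13}<\frac12$ and the following holds for every $K$ and every popularity law with $f\ge3/(2r)$.

Call object $j$ \emph{hot} if $Ka_j\ge\theta_0$. For each hot $j$ choose any coset $\Pat_j$ of $\Lambda$. Start with each hot $j$ stored exactly at the stations of $\Pat_j$, and with the hot objects ahead of the others in every list. Then, for every hot $j$, every station $x$ and every $t\ge0$,
\begin{equation}
\label{eq:crystal}
\PP\Big(\one\{j\in\Xi_x(t)\}\ne\one\{x\in\Pat_j\}\Big)\le ce^{-Ka_j/13}.
\end{equation}
Some regime satisfies the same bounds, and different choices of cosets give different regimes. In particular, the regime is not unique if $Ka_1\ge\theta_0$.
\end{theorem}

The catalogue here is too large to fit in a neighbourhood. Every station makes insertions at rate at least $f$, and no replica is permanent.

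For the proof, fix a hot object $j$. Write $a=a_j$, $\theta=Ka$ and $\Pat=\Pat_j$. There are at most $K/\theta_0\le K/4$ hot objects, so each initial replica of $j$ lies in the first $K/4$ positions. Constants $c_1,c_2,\dots$ depend only on $\C,\Lambda,r$.

\subsection{A single station}
\label{sec:types}

We first replace the influence of the other objects by independent randomness. A request at $x$ is a \textit{spot request} if it is for $j$ and comes from $x+S$. It is \textit{new} if its object differs from $j$ and is absent from the whole neighbourhood of $x$. Given the current state, a request is new with some probability $p_{\rm new}\ge f\ge f_0$, where $f_0=3/(2r)$. Using an independent coin, declare a new request \textit{fresh} with probability $f_0/p_{\rm new}$.

At each station, the spot requests, the other requests for $j$, the fresh requests and the remaining requests now have the constant intensities
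\[
\beta a,\qquad (1-\beta)a,\qquad f_0,\qquad 1-a-f_0 .
\]
Point processes without common jumps, with constant intensities in a common filtration, are independent Poisson processes (Watanabe's theorem, see \cite[Ch.~II]{Bremaud}). So these \textit{typed processes} are independent over types and stations. We extend them to negative times by dummy requests, which do not act on the caches.

Station $x$ is \textit{down} at time $t$ if, since its last spot request at or before $t$, it has received $\lceil3K/4\rceil$ consecutive requests that are not for $j$. A \textit{flush} at $x$ is a time interval with at least $K$ fresh requests at $x$ and no request for $j$ at $x$.

\begin{lemma}
\label{lem:station}
(i) Suppose $x$ is not down at time $t\geq0$, and let $s\le t$ be the time of its last spot request. If $s\ge0$ and $x$ holds $j$ just after $s$, or if $s<0$ and $x\in\Pat$, then $x$ holds $j$ at time $t$.

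(ii) At the end of a flush in $[0,\infty)$, $x$ does not hold $j$.

(iii) A station is down at a given time with probability $p\le\beta^{-1}e^{-3\theta/4}$. The probability that $r$ given stations are all down at some instant of a given interval of length $\tau$ is at most $p^r(1+r\beta a\tau)$.
\end{lemma}

\begin{IEEEproof}
(i) While $x$ holds $j$, a request for $j$ at $x$ puts it first, and any other request at $x$ moves it back by at most one position. An eviction therefore needs $K$ consecutive other requests, or more than $3K/4$ from the initial position. Either would make $x$ down.

(ii) Every fresh request causes an insertion, which moves $j$ back by one position.

(iii) Read the requests backwards and cut them into runs at the requests for $j$. A run has length at least $\lceil3K/4\rceil$ with probability at most $e^{-3\theta/4}$. The number of runs up to the last spot request has mean $1/\beta$ and is independent of their lengths. This bounds $p$.

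The down state is a stationary process. It is left at mean rate $\beta ap$, so it is entered at the same mean rate. If $r$ stations are ever down together in the interval, then either they are so at its start, or one goes down while the others are down. Independence of the stations gives the bound.
\end{IEEEproof}

Put
\[
M=\lceil e^{17r\theta/24}\rceil,\qquad \tau=MK/f_0,\qquad \varrho=\max_{b\in A}\|b\|_\infty ,
\]
and let $I_g=[g\tau,(g+1)\tau)$. Call the grid point $(x,g)\in\Z^3$ \textit{faulty} if at least one of the following occurs:

(a) some station within distance $\varrho$ of $x$ has no spot request in $I_{g-1}$;

(b) $I_{g-1}$ contains no flush at $x$;

(c) at some instant of $I_g$, at least $r$ stations within distance $\varrho$ of $x$ are down.

Distances are in the maximum norm. Put $L_0=2\varrho+4$.

\begin{lemma}
\label{lem:fault}
Any $\ell$ grid points at pairwise distances greater than $L_0$ are all faulty with probability at most $\delta^\ell$, where $\delta=c_1e^{-\theta/13}$.
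\end{lemma}

\begin{IEEEproof}
Outside (a), the down states in (c) are determined by the requests in $I_{g-1}\cup I_g$. So the fault at $(x,g)$ depends only on the typed processes within distance $\varrho$ of $x$ during these two intervals. Faults at pairwise distances greater than $L_0$ are therefore independent.

Event (a) has probability at most $(2\varrho+1)^2e^{-\beta\theta M}$.

An interval of length $K/f_0$ has no request for $j$ with probability $e^{-2r\theta/3}$. Independently, its number of fresh requests is Poisson with mean $K$, so it is at least $K$ with probability at least $\frac12$. Since $I_{g-1}$ consists of $M$ such intervals, (b) has probability at most $\exp(-\frac12e^{r\theta/24})$.

By Lemma~\ref{lem:station}(iii), (c) has probability at most
\[
c_2\theta e^{-3r\theta/4}e^{17r\theta/24}=c_2\theta e^{-r\theta/24}.
\]
As $r\ge2$, the sum of the three bounds is at most $c_1e^{-\theta/13}$.
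\end{IEEEproof}

\subsection{Tracing an error backwards}

Represent station $x$ at time $t$ by the point $z=(x,t/\tau)$, and let $d$ be the maximum-norm distance between such points. The forms $n_i$ act on the spatial coordinates. Rescale them by a common factor so that $|n_i(z-z')|\le d(z,z')$.

Call $z$ an \textit{error} if $t\ge0$, $x\in\Pat$, and $x$ neither holds $j$ nor is down at time $t$.

\begin{lemma}
\label{lem:parent}
There is $v\in(0,\frac12]$, depending only on $\C,\Lambda,r$, such that the following holds almost surely. Let $z$ be an error with no faulty grid point within distance $3L_0$. For each $i\in\{1,2,3\}$ there is a strictly earlier error $z'$, called its \emph{$i$-parent}, with
\begin{equation}
\label{eq:parent}
d(z,z')\le L_0,\qquad n_i(z-z')\ge2v\,d(z,z').
\end{equation}
Moreover, every error has finitely many iterated parents.
\end{lemma}

\begin{IEEEproof}
Let $s$ be the time of the last spot request at $x$. By Lemma~\ref{lem:station}(i), $s\ge0$ and $x$ does not hold $j$ just after $s$. That request was therefore served by a station $w=x-b'$ with $b'\in A$.

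By (L1), $w\notin\Pat$, so $w$ did not hold $j$ initially. Let $s'<s$ be the last time before $s$ at which $w$ inserted $j$. No station of $w-B$ held $j$ at time $s'$.

The absence of (a) gives $t-s<2\tau$. The absence of (b), with Lemma~\ref{lem:station}(ii), gives $s-s'<2\tau$. By (L2), there are $r$ stations $x'=w-b$ with $b\in B$, $x'\in\Pat$ and $n_i(x-x')>0$. By the absence of (c), one of them is not down at time $s'$. For that station, $z'=(x',s'/\tau)$ is an error with $d(z,z')\le\max(2\varrho,4)\le L_0$. All grid points used lie within $3L_0$ of $z$. The positive numbers $n_i(b+b')$ take finitely many values, so (\ref{eq:parent}) holds for a small enough $v$.

A chain of $\ell$ successive parents yields $\ell$ requests, at the stations $w$ above, at strictly decreasing times in $[0,t]$. Consecutive stations are within $2\varrho$ of each other. The expected number of such sequences starting near $x$ is at most $(4\varrho+1)^{2\ell}t^\ell/\ell!$, which tends to zero. So almost surely, for all $x$ and $t$, the chains have bounded length. Each error has at most three chosen parents, which proves the last claim.
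\end{IEEEproof}

\subsection{Sparse faults cannot sustain errors}

Call a finite set $E\subset\Z^2\times\mathbb{R}$ \textit{closed} if every $z\in E$ with no faulty grid point within $3L_0$ has, for each $i$, a strictly earlier $z'\in E$ satisfying (\ref{eq:parent}). By Lemma~\ref{lem:parent}, every error lies in a closed set.

\begin{lemma}
\label{lem:scale}
Fix a space-time point $z_0$. Outside an event of probability at most $c_3\delta$, no grid point within $3L_0$ of $z_0$ is faulty, and no closed set has a point within $L_0$ of $z_0$.
\end{lemma}

The idea is that the three chains of parents of a point cannot all end in one small, distant group of faults, because the forms sum to zero. A chain can thus be steered around any isolated group, at every scale.

\begin{IEEEproof}
For $k\ge0$ put
\[
L_{k+1}=\frac{200\cdot2^kL_k}{v^2},\quad R_k=\frac{7L_k}{v},\quad v_k=v(1+2^{-k}).
\]

\textit{Step 1: clusters of faults.} A $0$-cluster is a single grid point. A $(k+1)$-cluster is a set of diameter at most $6L_{k+1}$ that is the union of two $k$-clusters at distance greater than $L_k$. A $k$-cluster has $2^k$ points, at pairwise distances greater than $L_0$.

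Let $G_k$ be the set of points $z$ such that the closed ball of radius $3L_k$ around $z$ contains a $k$-cluster of faulty points. If $z\notin G_{k+1}$, then
\begin{equation}
\label{eq:diam}
\operatorname{diam}\{y\in G_k:\ d(y,z)\le2L_{k+1}\}\le7L_k .
\end{equation}
Otherwise two faulty $k$-clusters, more than $L_k$ apart, would lie within $3L_{k+1}$ of $z$.

Let $N_k$ be the number of $k$-clusters that contain a given grid point. Then $N_0=1$ and $N_{k+1}\le(13L_{k+1})^3N_k^2$. Since $\ln L_k=O(k^2)$, the constant
\[
\Gamma=\prod_{k\ge1}(13L_k)^{3\cdot2^{-k}}
\]
is finite. We have $N_k\le\Gamma^{2^k}$ and $(13L_{k+1})^3\le\Gamma^{2^{k+1}}$.

If $d(z_0,G_k)\le R_k+L_0$, a faulty $k$-cluster has a point within $L_{k+1}$ of $z_0$. By Lemma~\ref{lem:fault} this has probability at most $(\Gamma^3\delta)^{2^k}$. Summing over $k$ shows that, outside an event of probability at most $2\Gamma^3\delta$,
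\begin{equation}
\label{eq:good}
d(z_0,G_k)>R_k+L_0\quad\text{for all }k\ge0 .
\end{equation}
(If $\Gamma^3\delta>\frac12$, this claim is trivial.) The rest of the proof is deterministic.

\textit{Step 2: the inductive statement.} Let $E_0$ be a closed set, and define
\[
E_{k+1}=\{y\in E_k:\ y\in G_{k+1}\text{ or }d(y,G_k)>R_k\}.
\]
We claim that for every $z\in E_k\setminus G_k$ and every $i$, there is a strictly earlier $z'\in E_k$ with
\begin{equation}
\label{eq:step}
d(z,z')\le L_k,\qquad n_i(z-z')\ge v_k\,d(z,z'),
\end{equation}
and with $d(z,z')\ge L_k/2$ if $k\ge1$. We call this an \textit{$i$-step}. By the triangle inequality, the second inequality in (\ref{eq:step}) also holds between the ends of any chain of $i$-steps.

For $k=0$ the claim is the definition of a closed set. Assume it for $k$, and fix $z\in E_{k+1}\setminus G_{k+1}$ and $i$. Let $Q$ be the set in (\ref{eq:diam}), and let
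\[
Z=\{y:\ d(y,Q)\le R_k+2L_k\}.
\]
Both sets may be empty. The diameter of $Z$ is at most
\[
2R_k+11L_k\le\Delta:=25L_k/v\le L_{k+1}/8 .
\]
Call $y\in E_k$ \textit{safe} if $d(y,Q)>R_k$. The point $z$ is safe. A safe point within $L_{k+1}$ of $z$ is at distance greater than $R_k$ from $G_k$, so it belongs to $E_{k+1}$.

\textit{Step 3: going around $Q$.} Let $y$ be safe with $d(y,z)<L_{k+1}/2$. We find a strictly earlier safe point $y'$ such that either $y\to y'$ is an $i$-step, or both $y$ and $y'$ lie in $Z$.

Since $y\notin G_k$, it has an $i$-step. If this ends at a safe point, we are done. Otherwise $d(y,Q)\le R_k+L_k$. For each $l\in\{1,2,3\}$, take $l$-steps from $y$ until one of them ends in $Q$ or at a safe point. All points visited lie in $Z$, hence within $L_{k+1}$ of $z$. Those outside $Q$ are therefore outside $G_k$, so the next step exists. Each chain stops, because time decreases strictly and $E_k$ is finite.

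Suppose that the three chains end at $q_1,q_2,q_3\in Q$. Then
\begin{align*}
0=\sum_{l=1}^3n_l(y-q_1)&\ge\sum_{l=1}^3n_l(y-q_l)-14L_k\\
&\ge3vR_k-14L_k=7L_k ,
\end{align*}
which is impossible. So one chain ends at a safe point $y'\in Z$.

\textit{Step 4: completing the induction.} Start from $z$ and repeat Step 3. Time decreases strictly, so after finitely many moves we reach a first point $z'$ with $d(z,z')\ge L_{k+1}/2$. Each move has length at most $\Delta$. Hence $d(z,z')\le L_{k+1}$, and $z'\in E_{k+1}$.

If the path meets $Z$, replace the part between its first and last points in $Z$ by one jump, of length at most $\Delta$. All the remaining moves are $i$-steps. Since $v_k\le1$,
\begin{align*}
n_i(z-z')&\ge v_k\big(d(z,z')-\Delta\big)-\Delta\\
&\ge\big(v_k-4\Delta/L_{k+1}\big)\,d(z,z')=v_{k+1}\,d(z,z').
\end{align*}
This proves the claim for $k+1$.

\textit{Step 5: conclusion.} Assume (\ref{eq:good}). Then $z_0\notin G_0$, so no faulty grid point is within $3L_0$ of $z_0$. Suppose a closed set $E_0$ has a point $z$ within $L_0$ of $z_0$. Then $d(z,G_k)>R_k$ for all $k$, so $z\in E_k\setminus G_k$ for all $k$. By the claim, $E_0$ has a point at distance at least $L_k/2$ from $z$ for every $k\geq1$. This contradicts its finiteness.
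\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:crystal}}

Apply Lemma~\ref{lem:scale} at $z_0=(x,t/\tau)$, and work outside its exceptional event. There is then no error within $L_0$ of $z_0$.

If $x\in\Pat$, then $x$ holds $j$ unless it is down. Now let $x\notin\Pat$, and suppose that $x$ holds $j$. As in Lemma~\ref{lem:parent}, $x$ inserted $j$ at a time $s'>t-2\tau$. By (L3), at least $r$ stations of $x-B$ belong to $\Pat$. None of them held $j$ at time $s'$, and by the absence of (c) one of them was not down. This is an error within $L_0$ of $z_0$, a contradiction.

The probability in (\ref{eq:crystal}) is therefore at most
\[
c_3\delta+\beta^{-1}e^{-3\theta/4}\le ce^{-\theta/13},
\]
where $c$ does not depend on $\theta_0\geq4$. Choose $\theta_0$ so that $ce^{-\theta_0/13}<\frac12$.

The bounds concern single stations and hold for all $t$. They pass to any limit point of the time-averaged laws, which is a regime. If two choices of cosets differ for an object $j$, some station holds $j$ with probability above $\frac12$ in one regime and below $\frac12$ in the other. \hfill$\blacksquare$

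\subsection{Zipf popularity}

\begin{corollary}
\label{cor:zipf}
Let $\C$ be lobed, and let $a_j\propto j^{-\gamma}$ with $0<\gamma<1$. There are positive constants $\kappa_1,\kappa_2,\kappa_3$, independent of $K$ and $F$, such that:

(i) if $K\le\kappa_1F^{1-\gamma}$, the regime is unique;

(ii) if $\kappa_2F^{1-\gamma}\le K\le\kappa_3F$, it is not. Theorem~\ref{thm:crystal} then applies, and every object $j\le(K/(\kappa_2F^{1-\gamma}))^{1/\gamma}$ is hot.
\end{corollary}

\begin{IEEEproof}
We have $N^{1-\gamma}\le\sum_{j\le N}j^{-\gamma}\le N^{1-\gamma}/(1-\gamma)$. Thus $a_1\le F^{\gamma-1}$, and (i) follows from Theorem~\ref{thm:unique}. Also
\[
a_j\ge\frac{1-\gamma}{j^{\gamma}F^{1-\gamma}},\qquad 1-f\le\frac{(2mK/F)^{1-\gamma}}{1-\gamma}.
\]
Take $\kappa_2=\theta_0/(1-\gamma)$, and take $\kappa_3$ so small that $f\ge\frac34$.
\end{IEEEproof}

If $K/F$ is a small constant and $F$ is large, a positive fraction of the catalogue is hot. The number of choices of cosets, each remembered for ever, is then exponential in $F$.

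\section{Hit Probability and Comparison}

\subsection{Dependence on the initial state}

For a periodic initial state, let $P_{hit}(t)$ be the probability that a request made at time $t$, from a uniform location in one period, is a hit. The cell of Example~2 supports two patterns of different densities. The sparser one leaves more memory for the other objects.

\begin{theorem}
\label{thm:hit}
Let $\C$ be any cell of Example~2. There are $\eta>0$ and $K_0$ with the following property. For every $K\ge K_0$ there are a popularity law taking two values, and two periodic initial states, whose hit probabilities satisfy
\[
\liminf_{t\to\infty}P_{hit}^{(3)}(t)\ \ge\ \limsup_{t\to\infty}P_{hit}^{(2)}(t)+\eta .
\]
Hence there are two periodic regimes whose hit probabilities differ by at least $\eta$.
\end{theorem}

\begin{IEEEproof}
The cell is $2$-lobed for $\Lambda_2$ and for $\Lambda_3$. Take $c$ and $\theta_0$ valid for both, with $r=2$. Let $\theta\ge\theta_0$ be a large constant, put $\alpha=\theta^{-2}$ and $\varepsilon=ce^{-\theta/13}$, and let $K\ge16\theta$.

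The catalogue has $H=\lfloor K/(8\theta)\rfloor$ hot objects of popularity $\theta/K$, with total mass $h\le\frac18$. The remaining mass is shared equally by $N=\lceil K/\alpha\rceil$ \textit{cold} objects. For large $\theta$ we have $1-f\le\frac18+2m\alpha\le\frac14$.

For $q\in\{2,3\}$, start with every hot object on $\Lambda_q$, and complete the lists periodically with cold objects. Theorem~\ref{thm:crystal} applies.

\textit{Hot objects.} By (L3) and $\V\subseteq\C$, every location is covered by a station of $\Lambda_q$. So the hot objects contribute between $h(1-\varepsilon)$ and $h$ to $P^{(q)}_{hit}(t)$.

\textit{Cold objects.} These contribute $(1-h)/N$ times the mean number of distinct cold objects in the covering caches. By (\ref{eq:crystal}), the mean number of cold objects per station is within $\varepsilon H$ of $K-H/q$. Multiplying by the area $|\C|$ gives the mean number seen by a user, counted with multiplicity.

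To bound the multiplicities, fix a cold object $j$ and form its typed processes as in Sec.~\ref{sec:types}, with $f_0=\frac34$. If $x$ holds $j$ at time $t$, then fewer than $K$ fresh requests have arrived at $x$ since the last request for $j$ there, or since time $0$. This event has probability at most
\[
1-\Big(\frac{f_0}{f_0+a_j}\Big)^{K}+o(1)\le\frac{4\alpha}{3}+o(1)
\]
as $t\to\infty$. These events are independent over stations. So for large $t$, two given stations both hold $j$ with probability at most $2\alpha^2$. A user sees at most $m^2/2$ pairs of stations. Counting with multiplicity thus overestimates the cold contribution by at most $m^2\alpha^2$.

Since $|\C|H/N\le m\alpha\le1$, for large $t$ we obtain
\[
\Big|P^{(q)}_{hit}(t)-h-(1-h)|\C|\,\frac{K-H/q}{N}\Big|\le2\varepsilon+m^2\alpha^2 .
\]
Now $|\C|\ge1$ and $H/N\ge\alpha/(32\theta)$. The gap between $q=3$ and $q=2$ is therefore at least
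\[
\frac78\cdot\frac16\cdot\frac{\theta^{-3}}{32}-4ce^{-\theta/13}-2m^2\theta^{-4}.
\]
For large $\theta$ this exceeds $\eta=\theta^{-3}/300$, whatever $K\ge16\theta$ is. Limit points of the time-averaged laws give the two regimes.
\end{IEEEproof}

\subsection{Comparison with the Che-like approximation}

The CIA of \cite{GA} treats the caches as independent. Each holds object $j$ with probability $1-e^{-a_jT_C}$, where $\sum_j(1-e^{-a_jT_C})=K$. This equation forces $T_C\ge K$, so the CIA places a hot object in almost every cache.

Take instead a regime of Theorem~\ref{thm:crystal}, where $\Lambda$ has index $q$, and shift it by a uniformly chosen representative of a coset. Up to an error $2ce^{-Ka_j/13}$, a station holds a hot object $j$ with probability $1/q$. Two stations both hold it with probability $1/q$ if their difference lies in $\Lambda$, and with probability $0$ otherwise. This is true at every distance, so the correlations do not decay.

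\subsection{Comparison with single-LRU}

One comparison observed in the simulations of \cite{GA} holds for every initial state, and indeed for all traffic.

\begin{proposition}
\label{prop:single}
Start multi-LRU-One and single-LRU from the same lists and give them the same requests. At every station and up to every time, multi-LRU-One has at most as many misses as single-LRU.
\end{proposition}

\begin{IEEEproof}
Consider one LRU list, and regard its initial content as a prefix of the request sequence. A request hits exactly when its object was requested before and fewer than $K$ distinct other objects have been requested since.

Delete from the sequence a request that misses. This removes one miss. The only hit that can become a miss is the next request for the same object. So the number of misses does not increase.

Under multi-LRU-One, station $x$ runs LRU on the requests at $x$, except that it skips some requests for objects it does not hold. Its insertions are exactly the misses at $x$. Delete the skipped requests one at a time, in chronological order. Each is a miss in the sequence from which it is deleted, and the claim follows.
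\end{IEEEproof}

\section{Conclusions}

On the square lattice, multi-LRU-One has a single steady state when $Ka_1$ is small. With lobed cells, a heavy enough popularity tail and large $Ka_1$, it repairs periodic replica patterns faster than evictions destroy them. It then has many steady states, and for some cells and popularity laws their hit probabilities differ. A performance formula for such a network must specify the regime that it describes.

The main open case is that of exact discs, where central symmetry rules out our method. It also remains to determine which regime is reached from empty caches, and what happens for Poisson station positions, for other update rules and for multi-LRU-All.

\appendix[A symmetric cell with one popular object]

The following special case shows that non-uniqueness does not always need an asymmetric cell or a large constant $\theta_0$.

Let $\C$ be the union of the squares $b+\V$ over $b\in B\cup\{0\}$, where $B=-B$ is finite and $0\notin B$. A request is for object 1 with probability $a\in(0,1)$. Every other request is for an object never requested before. This is an infinite catalogue, so it lies outside the model of Sec.~\ref{sec:model}.

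Let $\xi_x\in\{1,\dots,K\}$ be the position of object 1 at station $x$, with $\xi_x=0$ if it is absent. Then $\xi$ is a Markov process.

A \textit{hard-core Gibbs measure} with activity $\lambda$ is a law on subsets of $\Z^2$ with the following conditional probabilities. Given all other sites, $x$ is occupied with probability $\lambda/(1+\lambda)$ if $x+B$ is vacant, and with probability $0$ otherwise.

\begin{proposition}
Every hard-core Gibbs measure with activity $\lambda=(1-a)^{-K}-1$ is the law of $\{x:\xi_x\ne0\}$ under a stationary law of $\xi$.
\end{proposition}

\begin{IEEEproof}
In an isolated LRU cache, the position has the stationary law $\pi(k)=a(1-a)^{k-1}$ for $1\le k\le K$, with $\pi(0)=(1-a)^K$. Draw the holders from the Gibbs measure, and give them independent positions with law proportional to $\pi(1),\dots,\pi(K)$.

Condition on all stations other than $x$. If $x+B$ contains no holder, then $\xi_x$ has law $\pi$, and the requests at $x$ act as in an isolated cache. Otherwise $\xi_x=0$, and the requests at $x$ leave it so. In both cases the conditional law is invariant under the transitions at $x$. Summing over $x$, the generator has zero mean on every local function. This implies stationarity \cite[Ch.~I]{Liggett}.
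\end{IEEEproof}

Take the cross-shaped cell, with $B=\{(\pm1,0),(0,\pm1)\}$. Every user is then covered by five stations. Blanca et al.\ \cite{Blanca} proved that this hard-core model has several Gibbs measures for $\lambda>5.3506$. Since $\lambda\ge e^{Ka}-1$, the process has several stationary laws whenever $Ka\ge2$.

\end{document}
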